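# Optimal Exponents for the Convergence of the Constrained Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained covariance (COCO) is a kernel measure of statistical dependence. Gretton et al. showed that, for kernels bounded by one and with probability at least $1-\delta$, the empirical COCO exceeds the population value by at most $134/\sqrt n+\sqrt{18\log(2/\delta)/n}$. We replace this by $\rho\sqrt{2\log(A/\delta)/n}$, where $A$ is an absolute constant and $\rho\le1$ is an explicit scale of the kernels. The bound holds for every distribution, sample size and confidence level, with no additional term. We also show that the coefficient $2$ fails for deviations in the opposite direction, where the correct coefficient is $2\kappa\approx2.18$. Both coefficients are optimal for every pair of bounded kernels, and no other consistent estimator improves on either. The proofs rest on two sharp inequalities between covariance and relative entropy.

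---

## 1 Introduction

A dependence measure yields a test with finite-sample guarantees once we know how far its empirical value can lie from its population value. The constrained covariance of Gretton, Smola, Bousquet, Herbrich, Schölkopf and Logothetis [13] is the largest covariance between $f(\mathsf x)$ and $g(\mathsf y)$, as $f$ and $g$ range over the unit balls of two reproducing kernel Hilbert spaces (RKHSs). Their main convergence theorem [13, Theorem 15] states that, for kernels bounded by one and with probability at least $1-\delta$,

$$\mathrm{COCO}_{\rm emp}\le \mathrm{COCO}+\frac{134}{\sqrt n}+\sqrt{\frac{18\log(2/\delta)}{n}}.\tag{1.1}$$

In this paper we find the optimal exponent in this bound and in its counterpart for the other tail [13, Theorem 13]. Let $\rho$ be one quarter of the product of the diameters of the two sets of feature vectors. We prove that, for an absolute constant $A$ and all $n\ge1$ and $t>0$,

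$$\Pr(\mathrm{COCO}_{\rm emp}>\mathrm{COCO}+\rho t)\le A\,e^{-nt^2/2},\tag{1.2}$$

$$\Pr(\mathrm{COCO}_{\rm emp}<\mathrm{COCO}-\rho t)\le A\,e^{-nt^2/(2\kappa)}.\tag{1.3}$$

Here $\kappa\approx1.09$ is the maximum of an explicit function of two variables. Thus the term $134/\sqrt n$ disappears from (1.1), at the price of a constant inside the logarithm. The coefficient $18$ becomes $2$ in general, and $1/2$ for Gaussian and Laplace kernels.

Much has been learned about empirical covariance operators since [13]. The rate $n^{-1/2}$ is minimax optimal for the cross-covariance operator [8], and for sub-Gaussian features there are dimension-free bounds which are sharp up to constant factors [7]. Explicit distribution-free bounds are usually obtained from bounded differences (see [16] for a recent instance). For general kernels bounded by one, that method gives at best the exponent $nt^2/8$, since one observation can move the statistic by nearly $4/n$.

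Variance-sensitive bounds follow from Bernstein inequalities for Hilbert spaces [20], for empirical processes [5], and for matrices and operators [6, 17, 19]. These can be smaller than ours for a given distribution. Combined with Lemma 5 below, the inequality of [5] also gives the leading constant in (1.2) when $1\ll\log(1/\delta)\ll n$. Each of them, however, carries a term linear in $\log(1/\delta)/n$, together with an expected supremum, a total variance, or a dimension factor. The closest scalar results we know are those of Bentkus and van Zuijlen [3] on the sample variance. To our knowledge, (1.2) and (1.3) are new even for the sample covariance of two bounded real random variables.

Our model is the inequality of Dvoretzky, Kiefer and Wolfowitz [11], which combines an optimal exponent with a constant prefactor. This combination is not automatic for a supremum: it already fails for bivariate distribution functions [15].

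In Section 3 we determine how much relative entropy is needed to change a covariance by a given amount. The answer depends on the direction of the change. Section 4 shows that the resulting exponents limit every consistent estimator of COCO, whatever the kernels, and Section 5 shows that the empirical COCO attains them.

Our proof gives a very large value of $A$, and we do not determine the best one, as Massart [18] did for [11]. We therefore also prove bounds with the same optimal exponents, prefactor one, and the additive term $2/\sqrt n+1/n$.

## 2 Definitions and Background

Let $k_f,k_g$ be bounded measurable kernels on $\mathcal X,\mathcal Y$, with separable RKHSs $\mathcal F,\mathcal G$, unit balls $F,G$, and feature maps $\phi(x)=k_f(x,\cdot)$ and $\psi(y)=k_g(y,\cdot)$. The observations $z_i=(x_i,y_i)$, $1\le i\le n$, are independent with law $P$, and $P_n$ is their empirical measure. We write $Qh$ for the integral of $h$ under $Q$, and $\operatorname{cov}_Q(f,g)=Q(fg)-Qf\,Qg$. The letter $C$ denotes an absolute constant which may change from line to line.

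**Definition 1 (Constrained covariance [13]).** For a law $Q$ on $\mathcal X\times\mathcal Y$, let $\Sigma(Q)=Q(\phi\otimes\psi)-Q\phi\otimes Q\psi$ and
$$\mathrm{COCO}(Q):=\sup_{f\in F,\,g\in G}\operatorname{cov}_Q(f,g)=\|\Sigma(Q)\|_{\rm op}.$$
The population and empirical values are $\mathrm{COCO}:=\mathrm{COCO}(P)$ and $\mathrm{COCO}_{\rm emp}:=\mathrm{COCO}(P_n)$.

Norms of tensors without a subscript are Hilbert–Schmidt norms.

**Definition 2 (Scale of a pair of kernels).** Let
$$D_f=\sup_{x,x'}\|\phi(x)-\phi(x')\|,\qquad D_g=\sup_{y,y'}\|\psi(y)-\psi(y')\|,\qquad \rho:=D_fD_g/4 .$$

We assume $\rho>0$, since otherwise COCO vanishes identically. Kernels bounded by one have $\rho\le1$. If they are also nonnegative then $\rho\le1/2$, with equality for Gaussian and Laplace kernels on $\mathbb R^d$.

We call the kernels *normalised* if $D_f=D_g=2$. This is achieved by multiplying them by constants, which divides COCO by $\rho$. For normalised kernels, each function in $F$ or $G$ takes values in $[-1,1]$ after subtraction of a constant. In particular $0\le\mathrm{COCO}(Q)\le1$.

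We use the following standard facts about the relative entropy $\mathrm{KL}(Q\|P)$; see [4, 10].

**Theorem 3 (Properties of relative entropy).** *Relative entropy is convex in each argument, and does not increase when the same Markov kernel is applied to both. For bounded $h$,*
$$Qh\le\log Pe^h+\mathrm{KL}(Q\|P),\tag{2.1}$$
*with equality when $dQ\propto e^h\,dP$. If $h$ takes values in an interval of length $2$, then $|Qh-Ph|\le\sqrt{2\mathrm{KL}(Q\|P)}$ (Pinsker's inequality).*

The next lemma describes a sample conditioned on an event. The device is classical: see Csiszár [9] for the conditioning, and Dupuis and Ellis [10] for the averaged conditional laws.

**Lemma 4 (Conditioned samples).** *Let $B$ be an event determined by the sample, with $\Pr(B)=e^{-n\chi^2/2}$ and $0\le\chi<\infty$. Write $\mathbf E_B$ for expectation given $B$. There is a sample-dependent law $\bar Q$ such that $R:=\sqrt{2\mathrm{KL}(\bar Q\|P)}$ satisfies $\mathbf E_BR^2\le\chi^2$. Moreover, for every fixed bounded measurable function $w$ with values in a separable Hilbert space,*
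$$\mathbf E_B(P_n-\bar Q)w=0,\qquad \mathbf E_B\|(P_n-\bar Q)w\|^2\le\frac1n\,\mathbf E_B\big[\bar Q\|w\|^2-\|\bar Qw\|^2\big].$$

*Proof.* Let $\pi_i=\Pr(B\mid z_1,\dots,z_i)$. Given $B$ and $z_1,\dots,z_{i-1}$, the law $Q_i$ of $z_i$ has density $\pi_i/\pi_{i-1}$ with respect to $P$. Hence
$$\sum_{i=1}^n\mathbf E_B\mathrm{KL}(Q_i\|P)=\mathbf E_B\log(\pi_n/\pi_0)=n\chi^2/2 .$$
Set $\bar Q=\frac1n\sum_iQ_i$. Convexity gives the bound on $R$.

Given $B$, the vectors $w(z_i)-Q_iw$ are martingale differences, with conditional second moments $Q_i\|w\|^2-\|Q_iw\|^2$. The remaining claims follow from their orthogonality and from $\frac1n\sum_i\|Q_iw\|^2\ge\|\bar Qw\|^2$. □

## 3 Covariance and Relative Entropy

In this section $f$ and $g$ are fixed measurable functions with values in $[-1,1]$, and $\operatorname{cov}_Q$ abbreviates $\operatorname{cov}_Q(f,g)$. The main results are Theorems 7 and 8, which are sharp analogues of Pinsker's inequality for the covariance.

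A *table* is a law on $\{-1,1\}^2$, with $f$ and $g$ taken to be the two coordinates. Any law can be *rounded* to a table: given a point $z$, draw two independent signs with means $f(z)$ and $g(z)$. Rounding preserves the means of $f$, $g$ and $fg$, and does not increase relative entropy. It therefore suffices to prove Theorems 7 and 8 for tables.

**Lemma 5 (Variance of a centred product).** *Let $a=Pf$, $b=Pg$, $c=\operatorname{cov}_P$, $h=(f-a)(g-b)$ and $V=\operatorname{var}_Ph$. Then*
$$V+(1-|b|)^2\,P(1-f^2)\le1.\tag{3.1}$$
*If $P$ is a table, then*
$$1-V=a^2+b^2-a^2b^2-4abc+c^2,\qquad \operatorname{cov}_P(h,f)=-2ac,\qquad\operatorname{cov}_P(h,g)=-2bc.\tag{3.2}$$
*If $P$ is a table with $c\ge0$, and $d=(f-g)/2$, then the covariance matrix of $(h,\sqrt{2/3}\,d)$ has operator norm at most one.*

The proof is in Appendix A.1. The variance $V$ governs small changes in the covariance.

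**Lemma 6 (Local bound).** *With $R=\sqrt{2\mathrm{KL}(Q\|P)}$, we have $|\operatorname{cov}_Q-\operatorname{cov}_P|\le R\sqrt V+2R^2$.*

*Proof.* We have $\operatorname{cov}_Q-\operatorname{cov}_P=(Q-P)h-(Qf-a)(Qg-b)$. By Pinsker's inequality, the last product is at most $R^2$ in absolute value. Since $|h-Ph|\le5$, Bernstein's bound [4] gives
$$\log Pe^{\pm\lambda(h-Ph)}\le\frac{\lambda^2V}{2(1-5\lambda/3)},\qquad 0<\lambda<3/5.$$
Applying (2.1) and optimising over $\lambda$ yields $|(Q-P)h|\le R\sqrt V+5R^2/6$. □

When a nonnegative covariance is increased, no second-order term is needed. There is even a fourth-order gain, which will be essential in Section 5.2. Write $T_+=\max(T,0)$ and
$$I(T):=\frac{T_+^2}{2}+\frac{T_+^4}{108}.$$

**Theorem 7 (Cost of raising a covariance).** *For all laws $P$ and $Q$,*
$$\mathrm{KL}(Q\|P)\ge I\big(\operatorname{cov}_Q-(\operatorname{cov}_P)_+\big).$$

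*Proof.* We may assume that $P,Q$ are tables with $Q\ll P$, and that $T:=\operatorname{cov}_Q-(\operatorname{cov}_P)_+>0$. If $\operatorname{cov}_P<0$, replace $P$ by a point of the segment from $P$ to $Q$ at which the covariance vanishes. By convexity, this does not increase the relative entropy. So we may assume $\operatorname{cov}_P\ge0$ and $T=\operatorname{cov}_Q-\operatorname{cov}_P\in(0,1]$.

We expand about $M=(2P+Q)/3$, the weighting used in a classical proof of Pinsker's inequality [14]. Let $r=d(Q-P)/dM$ and $\sigma^2=Mr^2$, and note that $Mr=0$. Taylor's formula along the segment from $P$ to $Q$ gives
$$\mathrm{KL}(Q\|P)=\int_0^1(1-\tau)\,M\!\left[\frac{r^2}{1+(\tau-\frac13)r}\right]d\tau .$$
For $0<\tau<1$ the denominator lies in $(0,3]$, and $1/(1+u)\ge1-u+u^2/3$ whenever $0<1+u\le3$. The integrals of $1$, $\tau-\frac13$ and $(\tau-\frac13)^2$ against $(1-\tau)\,d\tau$ are $\frac12$, $0$ and $\frac1{36}$. Hence
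$$\mathrm{KL}(Q\|P)\ge\frac{\sigma^2}2+\frac{Mr^4}{108}\ge I(\sigma),$$
and it remains to prove $T\le\sigma$.

Let $c,h,d$ be as in Lemma 5, applied to the table $M$. Put $H=M(rh)$ and $q=-M(rf)\,M(rg)$. By Cauchy–Schwarz and (3.1), $|H|\le\sigma$ and $q\le\sigma^2$. The covariance under $M+\tau(Q-P)$ equals $c+\tau H+\tau^2q$. Taking $\tau=2/3$ and $\tau=-1/3$, we obtain
$$T=H+\frac q3,\qquad c=\operatorname{cov}_P+\frac T3-\frac{2q}9 .$$
If $q\le0$, then $T\le H\le\sigma$. If $q\ge T^2$, then again $T\le\sigma$.

In the remaining case $0<q<T^2\le T$, and so $c>0$. Since $q\le(M(rd))^2$ and $T+H\le2$,
$$T^2=H^2+\frac q3(T+H)\le(M(rh))^2+\frac23(M(rd))^2\le\sigma^2 .$$
The final step uses the last assertion of Lemma 5 and $Mr=0$. □

Lowering a positive covariance can be cheaper than raising it. Define
$$\kappa:=\sup_{\substack{0<p,q<1\\p\ne q}}\ \frac{\big(4p(1-p)-4q(1-q)\big)^2}{2\left(q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\right)} .\tag{3.3}$$
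This is the supremum of $(\operatorname{cov}_P-\operatorname{cov}_Q)^2/(2\mathrm{KL}(Q\|P))$ over *diagonal* tables, meaning those under which $f=g$. At $p=3/4$, $q=19/20$, the numerator is $0.3136$ and the denominator is below $0.2884$, so $\kappa>1.08$. Numerical maximisation gives $\kappa\approx1.09$; the proofs do not use this approximation.

**Theorem 8 (Cost of an arbitrary change).** *The constant $\kappa$ is finite, and for all laws $P$ and $Q$,*
$$(\operatorname{cov}_P-\operatorname{cov}_Q)^2\le2\kappa\,\mathrm{KL}(Q\|P).$$
*Equality holds for a pair of diagonal tables with $\operatorname{cov}_P>\operatorname{cov}_Q\ge0$.*

The proof, in Appendix A.2, shows that a maximising pair of tables cannot put mass off the diagonal.

## 4 Limitations of COCO Estimates

Before proving the bounds, we show that their exponents cannot be improved, either by a choice of kernels or by a different estimator. The argument is Bahadur's change of measure [1].

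**Theorem 9 (Limits on the exponents).** *Fix any two kernels with $\rho>0$. Let $Z_n$ be estimators which converge in probability to $\mathrm{COCO}(P)$ for every finitely supported $P$. Suppose that for all such $P$ and all $t>0$,*
$$\limsup_{n\to\infty}\frac1n\log\Pr(Z_n>\mathrm{COCO}+\rho t)\le-\beta t^2 .$$
*Then $\beta\le1/2$. If the same hypothesis holds for the events $\{Z_n<\mathrm{COCO}-\rho t\}$, then $\beta\le1/(2\kappa)$.*

*Proof.* Choose points $x_\pm,y_\pm$ for which
$$\rho'=\tfrac14\|\phi(x_+)-\phi(x_-)\|\,\|\psi(y_+)-\psi(y_-)\|$$
is positive and as close to $\rho$ as desired. A law $Q$ on the four points $(x_\pm,y_\pm)$ is a table, and $\mathrm{COCO}(Q)=\rho'|\operatorname{cov}_Q|$.

For any events $B_n$, Theorem 3 applied to their indicators gives
$$n\mathrm{KL}(Q\|P)\ge Q^n(B_n)\log\frac1{P^n(B_n)}-\log2 .$$
Thus $\beta t^2\le\mathrm{KL}(Q\|P)$ whenever the deviation events for $P$ have $Q^n$-probability tending to one.

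For the first claim, let $P$ be uniform, and let $Q$ give mass $(1+s)/4$ to each diagonal cell and $(1-s)/4$ to each other cell. By consistency, we may take any $t<s\rho'/\rho$. Since $\mathrm{KL}(Q\|P)=s^2/2+O(s^4)$, letting $\rho'\to\rho$ and then $s\to0$ gives $\beta\le1/2$.

For the second claim, take the extremal pair in Theorem 8. We may take any $t<(\operatorname{cov}_P-\operatorname{cov}_Q)\rho'/\rho$, which gives $\beta\le1/(2\kappa)$. □

The first example has independent $\mathsf x$ and $\mathsf y$. The exponent in (1.2) is therefore optimal even under the null hypothesis of an independence test.

## 5 Bounds

We prove (1.3) and then (1.2), naming them, as in [13], by the side from which they bound the population COCO. Together they show that the test which rejects independence when $\mathrm{COCO}_{\rm emp}>\rho\sqrt{2\log(A/\alpha)/n}$ has level $\alpha$. Its Type II error is at most $\beta$ whenever
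$$\mathrm{COCO}>\frac{\rho}{\sqrt n}\left(\sqrt{2\log(A/\alpha)}+\sqrt{2\kappa\log(A/\beta)}\right).$$

### 5.1 Upper bound

This direction involves only one pair of functions. We cover the deviation event by $O(t\sqrt n)$ half-spaces, and gain a factor $1/(t\sqrt n)$ on each by the tilting argument of Bahadur and Ranga Rao [2]. Two classical estimates are needed [4, 12].

**Theorem 10 (Hoeffding and Berry–Esseen inequalities).** *Let $S$ be a sum of $n$ independent copies of a random variable $\xi$ with $|\xi|\le m$ and variance $v$. Then $\Pr(|S-\mathbf ES|>nmt)\le2e^{-nt^2/2}$. If $v>0$, the distribution function of $(S-\mathbf ES)/\sqrt{nv}$ differs from the standard normal one by at most $Cm/\sqrt{nv}$.*

**Theorem 11 (Upper bound on population COCO).** *There is an absolute constant $A$ such that, for all bounded kernels, all $P$, all $n\ge1$ and all $t>0$,*
$$\Pr(\mathrm{COCO}_{\rm emp}<\mathrm{COCO}-\rho t)\le A\,e^{-nt^2/(2\kappa)}.$$

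*Proof.* Normalise the kernels. We may assume $t\le1$, since the event is otherwise empty, and $nt^2\ge1$, by taking $A\ge e$.

The operator $\Sigma(P)$ is compact, so some pair $(f,g)$ attains $c:=\mathrm{COCO}$. Shift $f$ and $g$ to take values in $[-1,1]$. It suffices to bound the probability that $\operatorname{cov}_{P_n}<c-t$ for this pair.

Let $s=(f+g)/2$, $d=(f-g)/2$ and $\lambda=t/\kappa\le1$. Outside an event of probability at most $2e^{-nt^2/2}$, we have $|P_ns-Ps|\le t$. In that case $P_ns$ lies within $n^{-1/2}$ of one of at most $2t\sqrt n$ fixed points $\theta\in[-1,1]$. It is therefore enough to show, for each $\theta$, that
$$\Pr\big(\operatorname{cov}_{P_n}<c-t,\ |P_ns-\theta|\le n^{-1/2}\big)\le\frac{C}{t\sqrt n}\,e^{-nt^2/(2\kappa)}.\tag{5.1}$$

For $\tau\in[-1,1]$, define $\xi_\tau=c-fg+2\theta s-\theta^2-2\tau d+\tau^2$. Then $|\xi_\tau|\le8$, and every law $Q$ satisfies
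$$Q\xi_\tau=c-\operatorname{cov}_Q-(Qs-\theta)^2+(Qd-\tau)^2.\tag{5.2}$$
Let $Q_\tau$ have density proportional to $e^{\lambda\xi_\tau}$ with respect to $P$. The continuous map $\tau\mapsto Q_\tau d$ sends $[-1,1]$ into itself, and so has a fixed point. Fix this $\tau$, and write
$$\xi=\xi_\tau,\quad Q=Q_\tau,\quad K=\mathrm{KL}(Q\|P),\quad v=\operatorname{var}_Q\xi,\quad \Lambda=\log Pe^{\lambda\xi}.$$
We have $K=\log Qe^{-\lambda(\xi-Q\xi)}\le C\lambda^2v$. The last square in (5.2) vanishes for this $Q$, so Theorem 8 gives
$$\Lambda=\lambda Q\xi-K\le\lambda\sqrt{2\kappa K}-K\le\min\{\kappa\lambda^2/2,\ C\lambda^2\sqrt v\}.\tag{5.3}$$

By (5.2) applied to $P_n$, the event in (5.1) implies $S:=\sum_i\xi(z_i)\ge nt-1$. Changing measure,
$$\Pr(S\ge nt-1)\le e^{1+n\Lambda-n\lambda t}\ \mathbf E_{Q^n}\big[e^{-\lambda(S-nt+1)}\,\mathbb I_{S\ge nt-1}\big].\tag{5.4}$$
By (5.3), there is an absolute $v_0>0$ such that $v\le v_0$ implies $\Lambda\le\kappa\lambda^2/4$. In this case (5.4) is at most $e^{1-3nt^2/(4\kappa)}$, which implies (5.1).

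If $v>v_0$, Theorem 10 shows that, under $Q^n$, the sum $S$ falls in any given interval of length $1/\lambda$ with probability at most $C/(\lambda\sqrt n)$. Summing over consecutive intervals, the expectation in (5.4) is at most $\sum_{j\ge0}e^{-j}C/(\lambda\sqrt n)$. Since $n\Lambda-n\lambda t\le-nt^2/(2\kappa)$ by (5.3), we again obtain (5.1). □

### 5.2 Lower bound

In this direction the maximising functions depend on the sample. A direct use of Lemma 4 then costs an additive term of order $n^{-1/2}$, which amounts to an unbounded factor $e^{Ct\sqrt n}$ in the probability.

To avoid this, we group the pairs $(f,g)$ by their variance, a strategy also used in Talagrand's bounds for empirical processes [21]. Pairs of small variance have a better exponent. Pairs of nearly maximal variance exist only when both marginals are nearly two-point laws in feature space, and their tensors $f\otimes g$ then form just two small clusters. The following lemma, proved in Appendix A.3, makes this quantitative.

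For normalised kernels, write $h_{f,g}=(f-Pf)(g-Pg)$ and $V(f,g)=\operatorname{var}_Ph_{f,g}$. By Lemma 5, $V\le1$ on $F\times G$.

**Lemma 12 (Pairs of nearly maximal variance).** *There is an absolute constant $C_0$ with the following property. For normalised kernels, any $P$ and any $\gamma>0$, the set*
$$U_\gamma=\{(f,g)\in F\times G:V(f,g)\ge1-\gamma\}$$
*splits into two deterministic parts such that, for any $B,\chi,\bar Q$ as in Lemma 4 and any measurable sample-dependent pair $(f,g)$ lying in one fixed part,*
$$\mathbf E_B\big[\operatorname{cov}_{P_n}(f,g)-\operatorname{cov}_{\bar Q}(f,g)\big]\le C_0\left(\frac{\gamma+\chi}{\sqrt n}+\frac1n\right).$$

Our main result follows from this lemma and the fourth-order gain in Theorem 7.

**Theorem 13 (Lower bound on population COCO).** *There is an absolute constant $A$ such that, for all bounded kernels, all $P$, all $n\ge1$ and all $t>0$,*
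$$\Pr(\mathrm{COCO}_{\rm emp}>\mathrm{COCO}+\rho t)\le A\,e^{-nt^2/2}.$$
*Equivalently, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{COCO}_{\rm emp}\le\mathrm{COCO}+\rho\sqrt{\frac{2\log(A/\delta)}n}.$$

*Proof.* Normalise the kernels and write $c=\mathrm{COCO}$. Fix an absolute constant $N\ge1$ with $2C_0/\sqrt N+C_0/N<1/16$. We may assume $t\le1$, and also $nt^2\ge N$, by taking $A\ge e^{N/2}$.

Restrict $(f,g)$ to a countable dense subset of $F\times G$, which leaves $\mathrm{COCO}_{\rm emp}$ unchanged. Set
$$\gamma_j=2^j\left(128\,t+\frac1{nt^2}\right),\qquad j\ge0.$$
Layer $0$ consists of the pairs with $1-V\le\gamma_0$. For $j\ge1$, layer $j$ consists of those with $\gamma_j/2<1-V\le\gamma_j$. Split layer $j$ in two by applying Lemma 12 to $U_{\gamma_j}$.

Fix one part of layer $j$, and write $\gamma=\gamma_j$. Let $B$ be the event that some pair in this part has $\operatorname{cov}_{P_n}(f,g)>c+t$, and on $B$ let $(f,g)$ be the first such pair in a fixed enumeration. We may assume $\Pr(B)=e^{-n\chi^2/2}>0$. Lemma 12 gives
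$$t\le T+C_0\left(\frac{\gamma+\chi}{\sqrt n}+\frac1n\right),\qquad\text{where }T:=\mathbf E_B\big[\operatorname{cov}_{\bar Q}(f,g)-c\big].\tag{5.5}$$

*Layer $0$.* Every pair has $(\operatorname{cov}_P(f,g))_+\le c$, and $I$ is convex and nondecreasing. Theorem 7 and Jensen's inequality therefore give
$$\chi^2/2\ge\mathbf E_B\mathrm{KL}(\bar Q\|P)\ge I(T).$$
If $\chi\ge t$, then $\Pr(B)\le e^{-nt^2/2}$. Otherwise, (5.5) together with $t\le1\le t\sqrt n$ yields
$$T\ge t-\eta,\qquad\eta:=C_1\left(\frac t{\sqrt n}+\frac1{nt}\right),\qquad C_1:=129\,C_0 .$$
Since $I'(t)\le2t$, convexity gives $I(T)\ge I(t)-2t\eta$. Hence
$$\frac{n\chi^2}2\ge\frac{nt^2}2+\frac{(\sqrt n\,t^2)^2}{108}-2C_1\sqrt n\,t^2-2C_1\ge\frac{nt^2}2-108\,C_1^2-2C_1 .$$
In either case, $\Pr(B)\le Ce^{-nt^2/2}$.

*Layer $j\ge1$.* The layer is empty unless $\gamma<2$. We claim that $\chi\ge t(1+\gamma/8)$. Suppose otherwise, so that in particular $\chi<2t$. On this layer $\sqrt V\le1-\gamma/4$, and Lemma 6 gives
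$$T\le\chi(1-\gamma/4)+2\chi^2\le t(1-\gamma/8)+8t^2.$$
Substitute this in (5.5), divide by $t\gamma$, and use $\gamma\ge128\,t$. We get
$$\frac18\le\frac1{16}+\frac{2C_0}{t\sqrt n}+\frac{C_0}{nt^2},$$
contrary to the choice of $N$. The claim follows. Since $nt^2\gamma\ge2^j$, it implies
$$\Pr(B)\le e^{-nt^2/2}\,e^{-nt^2\gamma/8}\le e^{-nt^2/2}\,e^{-2^j/8}.$$

Adding over both parts of every layer,
$$\Pr(\mathrm{COCO}_{\rm emp}>c+t)\le2\Big(C+\sum_{j\ge1}e^{-2^j/8}\Big)e^{-nt^2/2}.\qquad\square$$

### 5.3 Bounds with numerical constants

If an additive term is allowed, the optimal exponents can be had with small explicit constants. The second bound below controls the whole cross-covariance operator, and hence both tails of the empirical COCO.

**Theorem 14 (Explicit bounds).** *Assume $k_f(x,x)\le1$ and $k_g(y,y)\le1$ for all $x,y$. For all $P$, $n\ge1$ and $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:*
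$$\mathrm{COCO}_{\rm emp}-\mathrm{COCO}\le\frac2{\sqrt n}+\frac1n+\rho\sqrt{\frac{2\log(1/\delta)}n},$$
$$\|\Sigma(P_n)-\Sigma(P)\|_{\rm op}\le\frac2{\sqrt n}+\frac1n+\rho\sqrt{\frac{2\kappa\log(1/\delta)}n}.$$

*Proof.* Let $B$ be the event on which the bound in question fails, and suppose $\Pr(B)>\delta$. Apply Lemma 4, in which now $\chi<\sqrt{2\log(1/\delta)/n}$. With $W=P_n-\bar Q$,
$$\Sigma(P_n)-\Sigma(\bar Q)=W(\phi\otimes\psi)-\bar Q\phi\otimes W\psi-W\phi\otimes\bar Q\psi-W\phi\otimes W\psi .$$
Put $\alpha^2=\mathbf E_B\|\bar Q\phi\|^2$ and $\beta^2=\mathbf E_B\|\bar Q\psi\|^2$, with $\alpha,\beta\ge0$. Lemma 4 and Cauchy–Schwarz give
$$\mathbf E_B\|\Sigma(P_n)-\Sigma(\bar Q)\|\le\frac{1+\alpha\sqrt{1-\beta^2}+\beta\sqrt{1-\alpha^2}}{\sqrt n}+\frac1n\le\frac2{\sqrt n}+\frac1n .$$
After rescaling, Theorems 7 and 8 give
$$\mathrm{COCO}(\bar Q)\le\mathrm{COCO}+\rho R,\qquad\|\Sigma(\bar Q)-\Sigma(P)\|_{\rm op}\le\rho\sqrt\kappa\,R .$$
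Since $\mathbf E_BR\le\chi$, the bound in question holds in expectation given $B$. This contradicts the definition of $B$. □

For example, with Gaussian kernels, $n=1000$ and $\delta=0.05$, the first bound is about $0.10$. The corresponding radius in (1.1) is about $4.5$.

The bounds in [13] are stated for the unbiased sample covariance, whose supremum is $\frac n{n-1}\mathrm{COCO}_{\rm emp}$. For $n\ge2$ this lies between $\mathrm{COCO}_{\rm emp}$ and $\mathrm{COCO}_{\rm emp}+2\rho/n$, and is at most $2\rho$. For that statistic, Theorem 11 therefore holds unchanged, Theorem 13 holds with $e^4A$ in place of $A$, and the first bound of Theorem 14 holds with $3/n$ in place of $1/n$.

## A Proofs

### A.1 Variance of a centred product

We prove Lemma 5, starting with tables. For these, $(f-a)^2=1-a^2-2a(f-a)$, and likewise for $g$. Hence
$$Ph^2=(1-a^2)(1-b^2)+4abc,\qquad P[h(f-a)]=-2ac,\qquad P[h(g-b)]=-2bc,$$
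which gives (3.2).

Suppose $c\ge0$. We claim that
$$1-V\ge c^2(a-b)^2.\tag{A.1}$$
If $ab\ge0$, this follows from $c\le1$, from $ab+c=P(fg)\le1$, and from the identity
$$1-V=(a-b)^2+(c-ab)^2+2ab(1-ab-c).$$
If $ab<0$, it follows by adding the three inequalities
$$a^2+b^2-a^2b^2\ge c^2(a^2+b^2-a^2b^2),\qquad c^2\ge c^2a^2b^2,\qquad-4abc\ge-2abc^2 .$$

Next, $\operatorname{var}_Pd=(2-a^2-b^2-2c)/4\le1/2$ and $\operatorname{cov}_P(h,d)=-c(a-b)$. Subtract the covariance matrix of $(h,\sqrt{2/3}\,d)$ from the identity. The diagonal entries of the result are at least $c^2(a-b)^2$ and $2/3$, and the square of its off-diagonal entry is $\frac23c^2(a-b)^2$. It is thus positive semidefinite, which proves the last assertion of the lemma.

Replacing $g$ by $-g$ if necessary, (A.1) shows that $V\le1$ for every table. For a general law, let $\tilde h$ be the centred product of the rounded signs. It has the same mean as $h$, and
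$$\mathbf E[\tilde h^2\mid z]=\big((f-a)^2+1-f^2\big)\big((g-b)^2+1-g^2\big)\ge h^2+(1-f^2)(1-2bg+b^2).$$
Since $1-2bg+b^2\ge(1-|b|)^2$ and $\operatorname{var}\tilde h\le1$, we obtain (3.1). □

### A.2 The extremal tables are diagonal

We prove Theorem 8. For tables $P\ne Q$, write $T=\operatorname{cov}_P-\operatorname{cov}_Q$ and $R^2=2\mathrm{KL}(Q\|P)$. Let $\kappa^*$ be the supremum of $T^2/R^2$, so that $\kappa^*\ge\kappa>1.08$.

*Existence of a maximiser.* Lemmas 5 and 6 give $T^2/R^2\le\min\{(1+2R)^2,\,4/R^2\}$. Hence $\kappa^*$ is finite, and along a maximising sequence $R$ and $|T|$ stay bounded away from zero. By compactness and lower semicontinuity of relative entropy, some pair $(P,Q)$ attains $\kappa^*$. Changing the sign of $g$ if necessary, we take $T>0$.

The two tables have the same support $S$. Indeed $Q\ll P$. If $Q$ missed a cell charged by $P$, moving mass $\epsilon$ of $Q$ to that cell would change the relative entropy by $\epsilon\log\epsilon+O(\epsilon)$ and $T$ by $O(\epsilon)$, increasing the ratio.

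*First-order conditions.* Let $a,b,c,h,V$ refer to $P$, as in Lemma 5. Let $\hat a=Qf$, $\hat b=Qg$ and $\hat h=(f-\hat a)(g-\hat b)$. Put $\ell=dQ/dP$ and $\lambda=R^2/T$, so that $\kappa^*=T/\lambda$.

Under variations supported on $S$, the derivative of $\mathrm{KL}(Q\|P)$ must equal $\lambda$ times that of $T$. Varying $P$, and then $Q$, gives
$$\ell=1-\lambda(h-c),\qquad\log\ell+\lambda\hat h=\text{constant}\qquad\text{on }S.\tag{A.2}$$
The first equation and (3.2) imply $\hat a=a(1+2\lambda c)$ and $\hat b=b(1+2\lambda c)$. They also give
$$\operatorname{cov}_Q=Qh-(\hat a-a)(\hat b-b)=c-\lambda V-4\lambda^2abc^2 .$$
Consequently
$$\kappa^*=V+4\lambda abc^2.\tag{A.3}$$

Since $\kappa^*>1\ge V$, we have $ab>0$ and $c\ne0$. Changing both signs and exchanging the coordinates if necessary, we may assume $0<b\le a<1$.

If $c<0$, then $\lambda<T\le1$, so $4\lambda abc^2\le-4abc\le1-V$ by (3.2). This contradicts $\kappa^*>1$. Hence $c>0$.

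*Excluding off-diagonal cells.* Suppose $S$ contains an off-diagonal cell. We have
$$P(1,-1)-P(-1,1)=\frac{a-b}2\ge0,\qquad P(1,1)-P(-1,-1)=\frac{a+b}2>0,$$
so $S$ contains both $(1,-1)$ and $(1,1)$. Let $\ell_1$ and $\ell_2$ be the respective values of $\ell$ at these cells. From (A.2),
$$\ell_1-\ell_2=2\lambda(1-a),\qquad\log\frac{\ell_1}{\ell_2}=2\lambda(1-\hat a),\qquad\frac{\ell_1+\ell_2}2=1+\lambda\big(c+b(1-a)\big).$$
The logarithmic mean of $\ell_1>\ell_2>0$ is at most their arithmetic mean. Therefore
$$1-a\le(1-a-2\lambda ac)\Big(1+\lambda\big(c+b(1-a)\big)\Big).$$
Expanding, dividing by $\lambda$, and dropping the nonnegative term $2\lambda abc(1-a)$ from the smaller side, we get
$$2\lambda ac^2\le(1-3a)c+b(1-a)^2.$$
Substituting this and (3.2) into (A.3),
$$\begin{aligned}
\kappa^*-1&\le2bc(1-a)-c^2+2b^2(1-a)^2-a^2-b^2+a^2b^2\\
&\le3b^2(1-a)^2-a^2-b^2+a^2b^2\\
&\le b^2(1-6a+4a^2),
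\end{aligned}$$
where the last step uses $a^2\ge b^2$. The final expression is negative for $1/5\le a\le1$, and at most $1/25$ for $a<1/5$. This contradicts $\kappa^*>1.08$.

Both tables are therefore diagonal. It follows that $\kappa^*=\kappa$, with $\operatorname{cov}_P>\operatorname{cov}_Q\ge0$ at the maximiser. □

### A.3 Pairs of nearly maximal variance

We prove Lemma 12. Let $u=\phi-P\phi$ and $v=\psi-P\psi$, so that $\|u\|,\|v\|\le2$ and $h_{f,g}=\langle f\otimes g,u\otimes v\rangle$. Write $W=P_n-\bar Q$.

For every law $Q$ we have $\operatorname{cov}_Q(f,g)=Qh_{f,g}-\langle f,Qu\rangle\langle g,Qv\rangle$. Pinsker's inequality gives $\|\bar Qu\|,\|\bar Qv\|\le R$. Hence
$$\operatorname{cov}_{P_n}(f,g)-\operatorname{cov}_{\bar Q}(f,g)\le Wh_{f,g}+R\,(\|Wu\|+\|Wv\|)+\|Wu\|\,\|Wv\| .$$
By Lemma 4, the terms after the first have total expectation at most $4\chi/\sqrt n+4/n$. It remains to split $U_\gamma$ so that
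$$\mathbf E_BWh_{f,g}\le C(\gamma+\chi)/\sqrt n.\tag{A.4}$$

If $\gamma\ge1/2$, no splitting is needed, since $\mathbf E_B\|W(u\otimes v)\|\le4/\sqrt n$. Assume that $\gamma<1/2$ and that $U_\gamma$ is nonempty. Fix $(f_0,g_0)\in U_\gamma$. Scaling up only increases $V$, so we may take $\|f_0\|=\|g_0\|=1$. Let $u^\perp$ and $v^\perp$ be the components of $u$ and $v$ orthogonal to $f_0$ and $g_0$.

*The features are nearly one-dimensional.* Shift $f_0,g_0$ by constants to obtain functions $\bar f,\bar g$ with values in $[-1,1]$ and means $a,b$. Since
$$\tfrac12\le V(f_0,g_0)\le4\min(1-a^2,\,1-b^2),$$
we have $1-a^2\ge1/8$ and $1-|b|\ge1/16$. Thus (3.1) gives $P(1-\bar f^2)\le256\gamma$.

Because $D_f=2$, all $x,x'$ satisfy
$$\|u^\perp(x)-u^\perp(x')\|^2\le4-\big(\bar f(x)-\bar f(x')\big)^2\le4\big[(1-\bar f(x))+(1+\bar f(x'))\big].$$
Multiply by $(1+\bar f(x))(1-\bar f(x'))$ and integrate over $P\otimes P$. This gives
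$$(1-a^2)\,\mathbf E\|\mathsf u_+-\mathsf u_-\|^2\le8\,P(1-\bar f^2),$$
where $\mathsf u_\pm$ are independent and distributed as $u^\perp$ under the laws $(1\pm\bar f)P/(1\pm a)$.

The law $P$ is the mixture of these two laws with weights $p=(1+a)/2$ and $1-p$, and $Pu^\perp=0$. Writing $\operatorname{var}$ for the mean squared distance from the mean,
$$P\|u^\perp\|^2=p\operatorname{var}\mathsf u_++(1-p)\operatorname{var}\mathsf u_-+p(1-p)\|\mathbf E\mathsf u_+-\mathbf E\mathsf u_-\|^2\le\mathbf E\|\mathsf u_+-\mathsf u_-\|^2\le C\gamma .$$
By symmetry, $P\|v^\perp\|^2\le C\gamma$.

Now put $e=f_0\otimes g_0$, $h_0=h_{f_0,g_0}$ and $w=u\otimes v-h_0e$. Then $w$ is orthogonal to $e$, $\|w\|\le4$, and $\|w\|^2\le4\|u^\perp\|^2+4\|v^\perp\|^2$. Hence $P\|w\|^2\le C_2\gamma$ for an absolute constant $C_2$.

*The two clusters.* For $(f,g)\in U_\gamma$, write $f\otimes g=\alpha e+e'$ with $e'$ orthogonal to $e$, and put $\beta=\sqrt{1-\alpha^2}\ge\|e'\|$. Then $h_{f,g}=\alpha h_0+\langle e',w\rangle$. The triangle inequality for standard deviations gives
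$$1-\gamma\le\sqrt{V(f,g)}\le|\alpha|+\beta\sqrt{C_2\gamma}\le1-\frac{\beta^2}2+\frac{\beta^2}4+C_2\gamma .$$
Thus $\beta^2\le C\gamma$, and also $1-|\alpha|\le\beta^2\le C\gamma$.

Split $U_\gamma$ according to whether $\alpha\ge0$ or $\alpha<0$, and let $\epsilon=\pm1$ be the corresponding sign. For a sample-dependent pair in one fixed part, $\epsilon$ is deterministic, and
$$Wh_{f,g}=\epsilon\,Wh_0+(\alpha-\epsilon)\,Wh_0+\langle e',Ww\rangle .$$
By Lemma 4, the first term has expectation zero given $B$, and the second has expectation at most $C\gamma/\sqrt n$.

For the third term, Pinsker's inequality gives $\bar Q\|w\|^2\le C_2\gamma+8R$. Its expectation is therefore at most $C\sqrt{\gamma(\gamma+\chi)/n}$, again by Lemma 4. Adding the three terms proves (A.4). □
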